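# THE CONVERGENCE REGION OF AN ITERATIVE ALGORITHM OF ORDER 1.839… IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a semilocal convergence theorem for Potra's three-point method. It has fewer hypotheses than the theorem of Argyros (2003), applies whenever his majorizing sequence converges, and gives error bounds that are at least as fine. To describe two consequences, suppose that the initial operator equals $F'(x_0)$, and normalize it to be the identity. Let $F'$ be $2p$-Lipschitz on a convex domain containing the closed ball of radius $1/(2p)$ about $x_0$, and let $\eta$ bound the first step.

If the first-order divided differences are $p$-Lipschitz, then $p\eta\le 1/5$ suffices, with no second-order hypothesis. If instead the second-order differences are $q$-Lipschitz and $\kappa=(1+p\|x_0-x_{-1}\|)q/p^2$ is small, then $1-4p\eta\ge C\kappa^{\ln 2}4^{-1/\kappa}$ suffices. An example in $\ell_1$ shows that, under these hypotheses, the last condition is optimal up to the absolute constant $C$.

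**MSC 2020.** 65J15, 47J25, 65H10.

**Keywords.** Banach space, Potra's method, divided differences, majorizing sequence, Kantorovich condition, R-order of convergence.

## 1. INTRODUCTION

Let $X,Y$ be Banach spaces, let $D\subseteq X$ be open and convex, and let $F:D\to Y$ be Fréchet differentiable. We seek a solution $x^*$ of

$$F(x)=0. \tag{1}$$

Divided differences $[x,y]\in\mathcal L(X,Y)$ and $[x,y,z]\in\mathcal L(X,\mathcal L(X,Y))$ are operators satisfying $[x,y](y-x)=F(y)-F(x)$ and $[x,y,z](y-z)=[x,y]-[x,z]$. With $L(x,y,z)=[x,y]+[z,x]-[z,y]$, we consider the method

$$x_{n+1}=x_n-L_n^{-1}F(x_n),\qquad L_n=L(x_n,x_{n-1},x_{n-2}),\quad n\ge0. \tag{2}$$

Put $\Gamma=L_0^{-1}$. Potra [10] showed that (2) has R-order $1.839\ldots$ and proved a semilocal theorem under the conditions

$$\|\Gamma([x,y]-[u,v])\|\le p(\|x-u\|+\|y-v\|), \tag{3}$$

$$\|\Gamma([x,y,z]-[u,y,z])\|\le q\|x-u\|. \tag{4}$$

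Argyros [2] refined the majorizing sequence by means of six Lipschitz and center-Lipschitz constants. Argyros and Khattri [4] obtained further criteria from recurrent functions. A combined Newton–Potra method is studied in [5], and in [6] under conditions on derivatives and first-order differences.

Suppose that

$$\|\Gamma F(x_0)\|\le\eta,\qquad \|x_0-x_{-1}\|\le a,\qquad \|I-\Gamma F'(x_0)\|\le\varepsilon<1, \tag{5}$$

and that $\Gamma F'$ is $2p$-Lipschitz. Define

$$\Delta=1-\frac{4p\eta}{(1-\varepsilon)^2},\qquad \kappa=\frac{q}{p^2}\,\frac{1-\varepsilon}{1+\varepsilon}\Big(1+pa+\frac{\varepsilon+\varepsilon^2}{2}\Big),\qquad g(\kappa)=\kappa^{\ln2}\,4^{-1/\kappa}.$$

The inequality $\Delta\ge0$ is Kantorovich's existence condition [7]. For $\varepsilon=0$, the polynomial $\eta-x+px^2$ shows that it cannot be relaxed. We ask how much more is needed for (2) to converge.

When $a=0$ and all first-order constants equal $p$, the sequence of [2] converges only if $\Delta\ge4\kappa(p\eta)^4$ (Remark 2). It therefore allows only $p\eta\to0$ as $\kappa\to\infty$, and it leaves a gap of order at least $\kappa$ as $\kappa\to0$. We improve both regimes. Assume that $D$ contains the closed ball of radius $(1-\varepsilon)/(2p)$ about $x_0$.

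- Under (3) alone, $6p\eta\le(1-\varepsilon)^2$ suffices. If $\varepsilon=0$, then $5p\eta\le1$ suffices.
- Under a weak form of (4), and without (3), the condition $\Delta\ge C_1g(\kappa)$ suffices for small $\kappa$.
- In the latter class and for small $\kappa$, the method can break down when $\Delta\le c_1g(\kappa)$.

Here $c_1,C_1$ are absolute constants, which we do not evaluate. Section 3 also shows that an exponentially small gap can be needed even when both (3) and (4) hold.

The proof majorizes the distance from $x_n$ to an auxiliary Newton sequence, in addition to the steps of (2). Comparison with an exact Newton sequence is familiar from error analysis [8] and mesh independence [1]. The point here is that, at the existence threshold, the relative distance between the two sequences is amplified only at second order, and this amplification can be attained.

## 2. SEMILOCAL ANALYSIS

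Fix parameters $\eta>0$, $a\ge0$, $\varepsilon\in[0,1)$, $0<p_0\le p$ and $q,k,d_0,d_1,d_2\in[0,\infty]$, with $q$ or $k$ finite. An entry of a minimum that contains an infinite parameter is deleted.

We first define the center-Lipschitz majorant of Newton's method (compare [3]). Put $\sigma_0=t_1=\eta$ and, for $n\ge1$,

$$\mu_n=1-\varepsilon-2p_0t_n,\quad \sigma_1=\frac{(\varepsilon+p\eta)\eta}{\mu_1},\quad t_{n+1}=t_n+\sigma_n,\quad \sigma_{n+1}=\frac{p\sigma_n^2}{\mu_{n+1}}. \tag{6}$$

Next put $s_{-1}=a$, $s_0=r_1=\eta$, $r_0=\delta_1=0$, $E_0=\varepsilon$ and, for $n\ge1$,

$$\begin{aligned}
E_n&=s_{n-1}\min\{q(s_{n-1}+s_{n-2}),\ k\},\\
m_n&=1-\varepsilon-\min\{2p_0r_n+E_n,\ d_0r_n+d_1r_{n-1}+d_2s_{n-1}\},\\
\delta_{n+1}&=\big(p\delta_n(2\sigma_n+\delta_n)+E_n(\sigma_n+\delta_n)\big)/m_n,\\
s_n&=\min\{\sigma_n+\delta_n+\delta_{n+1},\ (ps_{n-1}+E_{n-1})s_{n-1}/m_n\},\\
r_{n+1}&=\min\{t_{n+1}+\delta_{n+1},\ r_n+s_n\}.
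\end{aligned} \tag{7}$$

The parameters are called *admissible* if $\mu_n,m_n>0$ for all $n\ge1$ and $\sum s_n<\infty$. In that case $R=\sup_n\max\{t_n,r_n\}$ is finite.

Two reductions will be used. First, multiplying all lengths by $p$ reduces matters to $p=1$ and preserves $\Delta$ and $\kappa$. Second, the recurrences are monotone. If we enlarge $\eta$ or $p_0$, or replace a minimum by one of its entries, then $\mu_n,m_n$ can only decrease and the other sequences can only increase, as long as the denominators stay positive.

For $p=p_0=1$ and $0<\Delta<1$ we write

$$\bar\eta=\frac{(1-\varepsilon)^2}4,\quad b=\frac{1-\varepsilon^2}4,\quad \omega=\sqrt{\bar\eta\Delta},\quad \beta_n=\frac{\mu_n}2,\quad u_n=\frac{\omega^2}{\beta_n^2}.$$

We also put $\bar\sigma_{-1}=a$, $\bar\sigma_0=\bar\eta$ and, for $n\ge1$,

$$\bar\sigma_n=b2^{-n},\qquad \varphi_n=\frac{q\bar\sigma_{n-1}(\bar\sigma_{n-1}+\bar\sigma_{n-2})}{4\bar\sigma_n},\qquad \tau_n=\sum_{j\ge n}\varphi_j .$$

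**LEMMA 1.** *Let $p=p_0=1$ and $0<\Delta<1$. Then $\beta_n$ decreases to $\omega$, and for $n\ge1$*

$$\sigma_n=\tfrac12\beta_n(1-u_n),\qquad \beta_{n+1}=\tfrac12\beta_n(1+u_n), \tag{8}$$

$$\sigma_n\le\bar\sigma_n,\quad 2\bar\sigma_n\le\beta_n\le\min\{2b,\ \omega+2\bar\sigma_n\},\quad b\sqrt\Delta\le\omega\le2b\sqrt\Delta,\quad u_n\le4^n\Delta. \tag{9}$$

*If $q<\infty$, then also*

$$\tau_1=\kappa/2,\qquad 2qb\le\kappa,\qquad \tau_n\le3\kappa2^{-n}. \tag{10}$$

*Proof.* We have $\beta_1=b+\omega^2\in[b,2b]$ and $\beta_1^2-\omega^2=(\varepsilon+\eta)\eta$. Induction gives $2\beta_n\sigma_n=\beta_n^2-\omega^2>0$ and $\beta_{n+1}=(\beta_n^2+\omega^2)/(2\beta_n)$. This proves (8) and $\beta_n\downarrow\omega$.

Since $(\varepsilon+\bar\eta)\bar\eta=b^2$, we have $\sigma_1\le b/2$. Since $\sigma_n\le\beta_{n+1}$, we have $\sigma_{n+1}\le\sigma_n/2$. Now (9) follows from $\beta_{n+1}\ge\beta_n/2$, $\beta_n=\omega+\sum_{j\ge n}\sigma_j$ and $\omega=2b\sqrt\Delta/(1+\varepsilon)$.

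Finally, $\varphi_1=q\bar\eta(\bar\eta+a)/(2b)$, $\varphi_2=q(b/2+\bar\eta)/2$, and $\varphi_n=3qb2^{-n}$ for $n\ge3$. Hence $2\tau_1=q\big(\bar\eta(\bar\eta+a)/b+\bar\eta+2b\big)=\kappa$, and (10) follows. □

We shall use

$$H(w)=\frac{w(1+w)}{1-w}=w+\frac{2w^2}{1-w},\qquad \Psi(w)=\frac1w+\ln\frac1w,\qquad N=\frac1\kappa+\frac12\ln\frac1\kappa .$$

Note that $g(\kappa)=4^{-N}$ and $\Psi(\kappa/2)=2N+\ln2$. The decreasing function $\Psi$ is, up to a factor, the usual approximate Fatou coordinate of $H$ at $0$; see [9]. The identity $\Psi(H(w))-\Psi(w)=-\frac2{1+w}-\ln\frac{1+w}{1-w}$ gives

$$-2-Cw^2\le\Psi(H(w))-\Psi(w)\le-2,\qquad 0<w\le\tfrac23. \tag{11}$$

Throughout, $C$ denotes absolute constants that may change from line to line.

Our result on majorizing sequences is the following.

**THEOREM 1.** *There are absolute constants $\kappa_0,C_1>0$ such that the parameters are admissible, with $R<(1-\varepsilon)/(2p)$, in each of the following cases.*

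*(a) We have $d_0,d_1,d_2\le p$ and $k\le2p$, and either $6p\eta\le(1-\varepsilon)^2$, or $\varepsilon=0$ and $5p\eta\le1$. The value $q=\infty$ is allowed.*

*(b) We have $0<\kappa\le\kappa_0$ and $\Delta\ge C_1g(\kappa)$. The values $k=d_0=d_1=d_2=\infty$ are allowed.*

*Proof.* We may assume that $p=p_0=1$ and that equality holds in the condition on $\eta$.

(a) Put $T_0=0$, $S_0=\eta$, $T_{n+1}=T_n+S_n$, $\nu_n=1-\varepsilon-2T_n$, and

$$S_1=(\varepsilon+\eta)\eta/\nu_1,\qquad S_{n+1}=(S_n+2S_{n-1})S_n/\nu_{n+1}\quad(n\ge1).$$

As long as the $\nu_n$ are positive, (6) and the second entries of the minima in (7) give inductively $\sigma_n,s_n\le S_n$, $\ t_n,r_n\le T_n$ and $\mu_n,m_n\ge\nu_n$.

The ratios $\alpha_n=S_n/\nu_n$ and $\gamma_n=S_{n-1}/\nu_n$ satisfy

$$\nu_{n+1}=(1-2\alpha_n)\nu_n,\qquad \alpha_{n+1}=\frac{\alpha_n(\alpha_n+2\gamma_n)}{(1-2\alpha_n)^2},\qquad \gamma_{n+1}=\frac{\alpha_n}{1-2\alpha_n}.$$

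Each of the boxes $[0,\frac1{10}]\times[0,\frac14]$ and $[0,\frac18]\times[0,\frac15]$ is invariant under this map, and $\alpha_{n+1}\le\frac{15}{16}\alpha_n$ in both. If the orbit enters one of them while $\nu_n>0$, then $\lim\nu_n>0$, which proves the assertion.

For $\varepsilon=0$ and $\eta=\frac15$, the orbit begins $(\frac19,\frac13)$, $(\frac17,\frac17)$, $(\frac3{25},\frac15)$. It thus enters the second box.

For $6\eta=(1-\varepsilon)^2$, put $z=\nu_1/(1-\varepsilon)=(2+\varepsilon)/3$. Then $\alpha_1=\frac14-\frac1{12z^2}\le\frac16$ and $2\gamma_1=(1-z)/z$. Hence $\gamma_2\le\frac14$ and

$$\alpha_2=\frac{3z^2-1}{(3z^2+1)^2}\cdot\frac{3-(3z-2)^2}{4}\le\frac18\cdot\frac34<\frac1{10}.$$

So the orbit enters the first box.

(b) Replace every minimum in (7) by its first entry. We shall fix $C_1$ first, and then take $\kappa_0$ small; in particular $\Delta=C_1g(\kappa)<1$. Put

$$\theta_n=\delta_n/\beta_n,\qquad f_n=E_n/(2\beta_n),\qquad w_n=\theta_n+f_n .$$

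Then $m_n=2\beta_n(1-w_n)$ and $m_n\delta_{n+1}\le(\delta_n+E_n/2)(2\sigma_n+\delta_n+E_n/2)$. If $w_n<1$, it follows from (8) that

$$\theta_{n+1}\le\frac{w_n(1-u_n+w_n)}{(1-w_n)(1+u_n)}\le H(w_n). \tag{12}$$

Let $M$ be the least integer with $4^M\Delta\ge25$. Then $4^M\Delta<100$ and $3\le M<N-\log_4(C_1/100)$. By (9),

$$\beta_n\le22\bar\sigma_n\quad(n\le M),\qquad u_n\ge\tfrac{25}{49}>\tfrac12\quad(n\ge M).$$

*The indices $n\le M$.* Suppose $\theta_1,\dots,\theta_n\le\vartheta\le1$. Then $s_j\le(1+33\vartheta)\bar\sigma_j$ for $-1\le j<n$. By (9) and (10), there is an absolute constant $K$ such that

$$f_n\le(1+33\vartheta)^2\varphi_n\le\varphi_n+K\kappa2^{-n}\vartheta. \tag{13}$$

Require $K\kappa_0\le1$ and $\kappa_0\le1/32$, and define

$$\vartheta_1=\kappa/2,\qquad \vartheta_{n+1}=H\big((1+K\kappa2^{-n})\vartheta_n\big).$$

We claim that $\vartheta_n\le1/8$ for $n\le M$. Assume this up to an index $n<M$. For $j\le n$ we have $\vartheta_{j+1}\ge\vartheta_j+2\vartheta_j^2$, and $\vartheta_{n+1}\le H(1/4)$. Thus $\sum_{j\le n}\vartheta_j^2\le1$. Since $\vartheta_j\ge\kappa/2$, multiplying $\vartheta_j$ by $1+K\kappa2^{-j}$ lowers $\Psi$ by at most $3K2^{-j}$. With (11) we obtain

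$$\Psi(\vartheta_{j+1})\ge\Psi(\vartheta_j)-2-C(2^{-j}+\vartheta_j^2).$$

Summation gives

$$\Psi(\vartheta_{n+1})\ge2N-2n-C\ge2\log_4(C_1/100)-C,$$

where $C$ does not depend on $C_1$. Choose $C_1$ so that the right side is at least $\Psi(1/8)$. The claim follows.

Next we show that $\theta_n+\tau_n\le\vartheta_n$ for $n\le M$. Equality holds for $n=1$. If the inequality holds up to $n<M$, then (13) with $\vartheta=\vartheta_n$ gives

$$w_n+\tau_{n+1}\le(1+K\kappa2^{-n})\vartheta_n\le\tfrac14 .$$

Thus $m_n>0$. Since $H(w)-w$ is increasing, (12) gives $\theta_{n+1}+\tau_{n+1}\le H(w_n+\tau_{n+1})\le\vartheta_{n+1}$.

*The indices $n\ge M$.* Suppose $\theta_j\le1/8$ for $j\le n$. By (9) we have $s_{n-1},s_{n-2}\le b$, so $E_n\le\kappa s_{n-1}$ by (10). Using $\beta_{n-1}\le2\beta_n$ and $\sigma_{n-1}\le\beta_n$, we get

$$f_n\le\kappa\big(\sigma_{n-1}/\beta_n+\theta_{n-1}+\theta_n\big)\le2\kappa\le\tfrac1{16}.$$

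Hence $w_n\le3/16$ and $m_n>0$. As $u_n>1/2$, (12) gives $\theta_{n+1}\le\frac23w_n\le\frac18$. The induction therefore continues for all $n$, and

$$\theta_{n+1}\le\tfrac23\theta_n+\kappa(\theta_n+\theta_{n-1})+\kappa\sigma_{n-1}/\omega,\qquad n\ge M.$$

Since $\frac23+2\kappa<1$ and $\sum\sigma_n<\infty$, summation gives $\sum\theta_n<\infty$. Thus $\sum s_n<\infty$. Finally, $t_n+\delta_n\le(1-\varepsilon)/2-7\omega/8$, which bounds $R$. □

We now state the semilocal convergence theorem for (2).

**THEOREM 2.** *Let $x_{-2},x_{-1},x_0\in D$, let $L_0$ be invertible, and let (5) hold. Assume that for all $x,y,z\in D$*

$$\|\Gamma(F'(x)-F'(x_0))\|\le2p_0\|x-x_0\|,\qquad \|\Gamma(F'(x)-F'(y))\|\le2p\|x-y\|, \tag{14}$$

$$\|\Gamma(L(x,y,z)-F'(x))\|\le\|x-y\|\min\{q\|x-z\|,\ k\}, \tag{15}$$

*and, if $d_0,d_1,d_2$ are all finite, that*

$$\|\Gamma(L(x,y,z)-F'(x_0))\|\le d_0\|x-x_0\|+d_1\|y-x_0\|+d_2\|x-y\|. \tag{16}$$

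*Suppose that the parameters are admissible and that the closed ball $\overline U(x_0,R)$ lies in $D$.*

*Then the iterates (2) are well defined, lie in $\overline U(x_0,R)$ for $n\ge0$, and converge to a solution $x^*$ of (1). For $n\ge0$,*

$$\|x_n-x_0\|\le r_n,\qquad \|x_{n+1}-x_n\|\le s_n,\qquad \|x_n-x^*\|\le\sum_{j\ge n}s_j .$$

*No other solution $x\in D$ satisfies $p_0(\|x-x_0\|+\|x^*-x_0\|)<1-\varepsilon$.*

*If $q<\infty$ and $F'(x^*)$ is invertible, then the R-order is at least the real root $\rho=1.839\ldots$ of $\rho^3=\rho^2+\rho+1$. The operator $F'(x^*)$ is invertible in both cases of Theorem 1.*

*Proof.* Replace $F$ by $\Gamma F$, so that $L_0=I$. By (5) and (14),

$$\|I-F'(x)\|\le\varepsilon+2p_0\|x-x_0\|,\qquad \|F(y)-F(x)-F'(x)(y-x)\|\le p\|y-x\|^2. \tag{17}$$

In particular, $\|F(x_1)\|\le(\varepsilon+p\eta)\eta$. Define $y_1=x_1$ and $y_{n+1}=y_n-F'(y_n)^{-1}F(y_n)$. From (17), (6) and the Banach lemma we obtain inductively

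$$\|y_n-x_0\|\le t_n,\quad \|F'(y_n)^{-1}\|\le1/\mu_n,\quad \|y_{n+1}-y_n\|\le\sigma_n,\quad \|F(y_{n+1})\|\le p\sigma_n^2 .$$

We prove by induction that

$$\|x_n-x_0\|\le r_n,\qquad \|x_n-x_{n-1}\|\le s_{n-1},\qquad \|x_n-y_n\|\le\delta_n. \tag{18}$$

This holds for $n=1$. Assume it up to $n$. Then (15) and (5) give $\|L_j-F'(x_j)\|\le E_j$ for $0\le j\le n$. Together with (16) and (17), this gives $\|I-L_n\|\le1-m_n$. So $L_n$ is invertible and $\|L_n^{-1}\|\le1/m_n$.

The two iterations are linked by the identity

$$\begin{aligned}L_n(x_{n+1}-y_{n+1})={}&F(y_n)-F(x_n)-F'(x_n)(y_n-x_n)\\&+(F'(y_n)-F'(x_n))(y_{n+1}-y_n)\\&+(F'(x_n)-L_n)(y_{n+1}-x_n).\end{aligned}$$

The three lines on the right have norms at most $p\delta_n^2$, $2p\delta_n\sigma_n$ and $E_n(\sigma_n+\delta_n)$. Hence $\|x_{n+1}-y_{n+1}\|\le\delta_{n+1}$.

Moreover, $F(x_n)=F(x_n)-F(x_{n-1})-L_{n-1}(x_n-x_{n-1})$, so

$$\|F(x_n)\|\le(ps_{n-1}+E_{n-1})s_{n-1}. \tag{19}$$

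By the triangle inequality and (19), $\|x_{n+1}-x_n\|$ is bounded by both entries of the minimum defining $s_n$. Likewise, $\|x_{n+1}-x_0\|$ is bounded by both entries defining $r_{n+1}$. This proves (18).

Since $\sum s_n<\infty$, the iterates converge to some $x^*\in\overline U(x_0,R)$, with the stated bounds. By (19), $F(x^*)=0$.

If $x$ is a solution as in the uniqueness statement, then $\int_0^1F'(x^*+t(x-x^*))\,dt$ is invertible by (17). This operator annihilates $x-x^*$, so $x=x^*$. By (17) again, $F'(x^*)$ is invertible when $2pR<1-\varepsilon$.

Finally, let $q<\infty$, let $F'(x^*)$ be invertible, and put $z_n=\|x_{n+1}-x_n\|$. Since $L_n\to F'(x^*)$, the argument for (19) gives

$$z_{n+1}=O\big(z_n^2+z_nz_{n-1}(z_{n-1}+z_{n-2})\big).$$

So $z_{n+1}\le z_n/2$ for large $n$. It follows that $z_n=O(z_{n-1}z_{n-2})$, and then that $z_{n+1}=O(z_nz_{n-1}z_{n-2})$. Therefore $z_n=O(\gamma^{\rho^n})$ for some $\gamma<1$. For large $n$ we also have $\|x_n-x^*\|\le2z_n$. □

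**REMARK 1.** Theorem 2 of [2] assumes $\|x_0-x_{-1}\|\le\eta_1$, $\|x_{-1}-x_{-2}\|\le\eta_0$ and, with $F$ normalized so that $L_0=I$,

$$\begin{aligned}
\|[x,x_0]-[x_0,x_0]\|&\le d_0\|x-x_0\|,&\|[x,y]-[x,x_0]\|&\le d_1\|y-x_0\|,\\
\|[x,y]-[x,z]\|&\le d_2\|y-z\|,&\|[x,y]-[x,x]\|&\le d_3\|x-y\|,\\
\|[x,y,x_0]-[z,y,x_0]\|&\le d_4\|x-z\|,&\|[x,x,y]-[z,x,y]\|&\le d_5\|x-z\|.
\end{aligned}$$

We may suppose that $d_1\le d_2$ and that $F$ is not affine. Then (5) and (14)–(16) hold with the same $d_0,d_1,d_2$ and

$$p=d_3,\quad p_0=\min\Big\{d_3,\frac{d_0+d_1}2\Big\},\quad q=d_5,\quad k=d_2+d_3,\quad a=\eta_1,\quad \varepsilon=\min\{d_4,d_5\}\eta_1(\eta_0+\eta_1),$$

provided this $\varepsilon$ is less than $1$.

Indeed, the $d_3$-condition gives $[x,x]=F'(x)$. The first three conditions give (16), and also the center bound with constant $d_0+d_1$. Condition (15) and the value of $\varepsilon$ follow from

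$$\begin{aligned}L(x,y,z)-[x,x]&=([x,y]-[x,x])+([z,x]-[z,y])\\&=([z,x,y]-[x,x,y])(x-y)=([x,y,x]-[z,y,x])(y-x).\end{aligned}$$

To justify $p=d_3$, apply (15) to the triple $(x+u,x+u+h,x)$. This gives $\|[x,x+u+h]-[x,x+u]\|\le(d_3+d_5\|u\|)\|h\|$. The second difference $F(x+u+h)-F(x+u)-F(x+h)+F(x)$ equals

$$([x,x+u+h]-[x,x+u])u+([x,x+u+h]-[x,x+h])h,$$

so its norm is at most $(2d_3+d_5\|u\|+d_5\|h\|)\|u\|\|h\|$. Letting $h\to0$ yields $\|F'(x+u)-F'(x)\|\le(2d_3+d_5\|u\|)\|u\|$. Subdividing the segment removes the term with $d_5$.

The increments of the majorizing sequence in [2] are $S_{-2}=\eta_0$, $S_{-1}=\eta_1$, $S_0=\eta$ and

$$S_{n+1}=\frac{\big(d_3S_n+d_5S_{n-1}(S_{n-1}+S_{n-2})\big)S_n}{1-d_4\eta_1(\eta_0+\eta_1)-d_0T_{n+1}-d_1T_n-d_2S_n},\qquad T_n=\sum_{0\le j<n}S_j. \tag{20}$$

Suppose that the denominators are positive (so that $\varepsilon<1$) and that $\sum S_n<\infty$. By induction, $\sigma_n,s_n\le S_n$ and $t_n,r_n\le T_n$, while $\mu_{n+1}$ and $m_{n+1}$ are at least the denominator in (20). Thus our Theorem 2 applies whenever that sequence converges, with a ball and error bounds that are no larger.

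We compare with (20) itself because the closed-form test in [2] contains a misprint. Its formula (6) has $1-\delta^2$ where the derivation gives $(1-\delta)^2$.

**REMARK 2.** Let $\eta_1=0$, $d_0=\dots=d_3=p$ and $d_5=q$, and scale to $p=1$. Put $\nu_n=1-2T_n$ and $J_n=\nu_n^2-4\nu_nS_n$. From (20),

$$J_1=\Delta,\qquad J_{n+1}=J_n-4qS_nS_{n-1}(S_{n-1}+S_{n-2}).$$

Convergence with positive denominators forces $\lim J_n\ge0$. Hence $\Delta\ge4q\eta^2S_1\ge4q\eta^4$, which in the original units reads $\Delta\ge4\kappa(p\eta)^4$. Consequently, no criterion that works by proving convergence of (20) can yield either part of Theorem 1.

Note also that (3) implies (14)–(16) with $p_0=d_0=d_1=d_2=p$, $k=2p$ and $q=\infty$. Thus Theorem 1(a) applies under (3) alone.

**REMARK 3.** Admissibility can be certified by a finite computation, without knowing $C_1$. Suppose that $\Delta>0$, that $m_1,\dots,m_n>0$, and that

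$$s_n\le s_{n-1}\le s_{n-2},\qquad 2p_0(r_n+2s_n)+2ps_n+3E_n<1-\varepsilon .$$

All $\mu_j$ are positive, by Lemma 1 and monotonicity. For $j>n$, induction gives $E_j\le E_n$, $r_j\le r_n+2s_n$, $m_j>2(ps_n+E_n)$ and $s_j\le s_{j-1}/2$. So the parameters are admissible.

## 3. SHARPNESS ANALYSIS

Let $p=p_0=1$ and $\sigma_{-1}=a$. Starting from $\hat\delta_1=0$, and as long as $\hat\delta_n<\beta_n$, define $\hat\delta_{n+1}$ by

$$(\mu_n-2\hat\delta_n)\hat\delta_{n+1}=\hat\delta_n(2\sigma_n+\hat\delta_n)+q\sigma_n\sigma_{n-1}(\sigma_{n-1}+\sigma_{n-2}). \tag{21}$$

We first show that this recurrence breaks down, and then realize it by method (2).

**LEMMA 2.** *There are absolute constants $c_1,\kappa_1>0$ such that, if $0<\kappa\le\kappa_1$ and $\Delta=c_1g(\kappa)$, then $\hat\delta_n\ge\beta_n$ for some $n$.*

*Proof.* Let $A\ge2$ be an absolute constant, to be chosen below. Put $c_1=4^{-A}/100$, and take $\kappa_1\le\min\{1/A,1/3\}$ small. For $n\le n_1=\lceil N+A\rceil$ we have

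$$U_n:=4^n\Delta=4^{n-N-A}/100\le1/25 .$$

Put $\theta_n=\hat\delta_n/\beta_n$ and $f_n=q\sigma_{n-1}(\sigma_{n-1}+\sigma_{n-2})/(2\beta_n)$. By (8), as long as $\theta_n<1$,

$$\theta_{n+1}=\frac{\theta_n(1-u_n+\theta_n)+f_n(1-u_n)}{(1-\theta_n)(1+u_n)}\ge(1-2u_n)\big(H(\theta_n)+f_n\big). \tag{22}$$

By (8), (9) and $\eta=(1-\Delta)\bar\eta$, we have $\sigma_j\ge(1-U_n)\bar\sigma_j$ for $-1\le j\le n$, and $\beta_n\le2\bar\sigma_n/(1-U_n)$. Thus $f_n\ge(1-U_n)^3\varphi_n$, and

$$\theta_{n+1}\ge(1-5U_n)\big(H(\theta_n)+\varphi_n\big),\qquad n\le n_1 .$$

If $\theta_n\in[\frac12,1)$ for some $n\le n_1$, then $\theta_{n+1}\ge\frac45\cdot\frac32>1$, and we are done. It remains to exclude the case in which $\theta_n<\frac12$ for all $n\le n_1$.

In that case $\vartheta_n:=\theta_n+\tau_n$ lies in $(0,\frac23]$. Since $H'(w)-1\le Cw$ on this interval, $H(\theta_n)+\tau_n\ge(1-C\tau_n)H(\vartheta_n)$. By (10), for small $\kappa_1$,

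$$\vartheta_{n+1}\ge(1-\gamma_n)H(\vartheta_n),\qquad \gamma_n=5U_n+C\kappa2^{-n}\le\tfrac12 .$$

Write $\Psi_n=\Psi(\vartheta_n)$, so that $\Psi_n\ge1/\vartheta_n>1$. For $0\le\gamma\le\frac12$ we have $\Psi((1-\gamma)w)\le\Psi(w)+2\gamma(1+1/w)$. With (11), this gives

$$\Psi_{n+1}\le\Psi_n-2+4\gamma_n\Psi_n .$$

We claim that $\Psi_n\le2(N+A-n)$ for $n\le n_1$. This holds for $n=1$. If it holds up to $n<n_1$, then

$$\sum_{j\le n}4\gamma_j\Psi_j\le C\sum_{j\le n}\big(4^{j-N-A}+\kappa2^{-j}\big)(N+A-j)\le C'.$$

Here $C'$ is absolute and independent of $A$, because $\kappa(N+A)\le3$. Hence $\Psi_{n+1}\le2N+\ln2-2n+C'$, and the claim follows once $2A\ge C'+3$. For $n=n_1$ the claim gives $\Psi_{n_1}\le0$, a contradiction. □

**THEOREM 3.** *Let $p,q>0$, $a\ge0$ and $\varepsilon\in[0,1)$, with $a>0$ if $\varepsilon>0$. Suppose $\kappa\le\kappa_1$ and $\Delta\le c_1g(\kappa)$. Then there are a quadratic map $F:\ell_1\to\ell_1$, divided differences and starting points that satisfy (4), (5), (14) and (15), with $p_0=p$ and $k=\infty$, and for which some $L_n$ is not invertible.*

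The restriction on $a$ is natural, since $a=0$ and (15) force $L_0=F'(x_0)$.

*Proof.* Scale to $p=1$. Since $\eta$ is only an upper bound in (5), we may assume $\Delta=c_1g(\kappa)$. Let $n_*$ be the first index with $\hat\delta_{n_*}\ge\beta_{n_*}$. Put $\lambda_{n_*}=\beta_{n_*}/\hat\delta_{n_*}\in(0,1]$, and $\lambda_n=1$ for the other $n$.

*The map.* Label the unit vectors of $\ell_1$ as $e_n$ $(n\ge-1)$ and $v_n$ $(n\ge1)$. Let the linear map $Q$ send $e_{-1}$ to $0$ and $e_0$ to $e_1$, and fix the other unit vectors. Define a symmetric bilinear map $B$ by

$$\begin{gathered}B(e_j,e_n)=e_n,\quad B(e_j,v_n)=v_n\quad(0\le j<n),\qquad B(e_n,e_n)=e_{n+1}\quad(n\ge0),\\ B(e_n,v_n)=v_{n+1},\quad B(v_n,v_n)=-v_{n+1},\quad B(v_n,v_{n+1})=\lambda_nv_{n+1}\quad(n\ge1).\end{gathered} \tag{23}$$

Define a trilinear map $W$, antisymmetric in its last two arguments, by

$$W(e_{-1};e_{-1},h)=Qh,\qquad W(e_i;e_{n-1},e_n)=-v_{n+1}\quad(n\ge1,\ i=n-2,\,n-1).$$

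All values on unit vectors not determined by these rules are zero. Every such value has norm at most $1$, so $Q$, $B$ and $W$ have norm at most $1$ on $\ell_1$. Set

$$F(x)=x-\eta e_0-\varepsilon Qx-B(x,x),\qquad [x,y]h=h-\varepsilon Qh-B(x+y,h)+qW(x;x-y,h).$$

This is a divided difference, by the symmetry of $B$ and the antisymmetry of $W$. Condition (14) is immediate. The second-order difference $[x,y,z]u=-B(u,\cdot)-qW(x;u,\cdot)$ satisfies (4). Also

$$L(x,y,z)=F'(x)+qW(x-z;x-y,\cdot),$$

which gives (15).

Take $x_0=0$, $x_{-1}=-ae_{-1}$ and $x_{-2}=-a'e_{-1}$, where $a'=\varepsilon/(qa)$ if $\varepsilon>0$ and $a'=0$ otherwise. Then $L_0=I-\varepsilon Q+qaa'Q=I$. So (5) holds and $x_1=\eta e_0$.

*The iterates.* Put $y_n=\sum_{j=0}^{n-1}\sigma_je_j$. For $n\ge1$, the operator $F'(y_n)$ multiplies each of $e_n,v_n,v_{n+1}$ by $\mu_n$. Starting from $F(y_1)=-(\varepsilon+\eta)\eta e_1$, induction gives $F(y_n)=-\mu_n\sigma_ne_n$.

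Suppose that all $L_n$ are invertible. We show that $x_n=y_n+\hat\delta_nv_n$ for $1\le n\le n_*$. This is true for $n=1$. Assume it up to $n<n_*$, and put $h=\sigma_ne_n-\hat\delta_nv_n+\hat\delta_{n+1}v_{n+1}$. Then

$$\begin{aligned}
F(x_n)&=-\mu_n\sigma_ne_n+\mu_n\hat\delta_nv_n+\hat\delta_n^2v_{n+1},\\
F'(x_n)h&=\mu_nh-2\hat\delta_n(\sigma_n+\hat\delta_n+\hat\delta_{n+1})v_{n+1},\\
(L_n-F'(x_n))h&=-q\sigma_n\sigma_{n-1}(\sigma_{n-1}+\sigma_{n-2})v_{n+1}.
\end{aligned}$$

By (21), these three vectors add up to zero. Hence $x_{n+1}=x_n+h$, as required.

For $n=n_*$ we now get $L_nv_{n+1}=(\mu_n-2\lambda_n\hat\delta_n)v_{n+1}=0$, a contradiction. □

This example does not satisfy (3). A modification covers Potra's conditions, and hence those of [2], with a less precise exponent.

**THEOREM 4.** *There are absolute constants $\kappa_2,C_2>0$ with the following property. Let $0<q/p^2\le\kappa_2$ and $1-4p\eta\le\exp(-C_2p^2/q)$. Then there is a problem in $\ell_1$ that satisfies (3), (4) and (5), with $\varepsilon=0$, $a=1/p$ and $\overline U(x_0,1/p)\subset D$, and for which some $L_n$ is not invertible.*

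*Proof.* Let $p=1$ and let $c>0$ be small. Take $B$ from (23), with $\lambda_n\in(0,1]$ to be chosen. Write $\xi_j,\zeta_j,h_j$ for the $e_j$-coordinates of $x,y,h$. On $D=\{x:|\xi_0|<2,\ |\xi_1|<2\}$ define

$$\begin{aligned}
\psi(t)&=c\big(\cos^2(\pi t/2)\,e_2+\sin^2(\pi t/2)\,v_2-e_1\big),\\
F(x)&=x-\eta e_0-B(x,x)-\xi_0\xi_1\psi(\xi_{-1}),\\
[x,y]h&=h-B(x+y,h)-(h_0\xi_1+\zeta_0h_1)\psi(\xi_{-1})-h_{-1}\zeta_0\zeta_1\int_0^1\psi'\big(\zeta_{-1}+t(\xi_{-1}-\zeta_{-1})\big)\,dt .
\end{aligned}$$

Substituting $h=x-y$ shows that this is a divided difference.

For unit vectors $u,h$ of the basis, the partial derivatives of $[x,y]h$ in $x$ or in $y$, in the direction $u$, equal $-B(u,h)$, with two kinds of exceptions:

- If $\{u,h\}=\{e_0,e_1\}$, the value may be $-e_1-\psi(\xi_{-1})$, which has norm $1$.
- If $u$ or $h$ is $e_{-1}$, the value has norm at most $Cc$.

So (3) holds for small $c$. The mixed derivative of $[x,y]$ in $x$ and $y$ has norm at most $Cc$. Hence $[x,y,z]=\int_0^1\partial_2[x,z+t(y-z)]\,dt$ satisfies (4) if we take $c=q/C$ with a large absolute $C$.

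Take $x_0=x_{-2}=0$ and $x_{-1}=e_{-1}$, and suppose for now that $0<\Delta=1-4\eta\le1/5$. Then $L_0=F'(0)=I$, $x_1=\eta e_0$, $F(x_1)=-\eta^2e_1$, and

$$L_1e_1=(1-2\eta+c\eta)e_1-c\eta v_2,\qquad L_1v_2=(1-2\eta)v_2 .$$

Assume that all $L_n$ are invertible. Then $x_2=y_2+\hat\delta_2v_2$, where now

$$y_2=\eta e_0+\sigma e_1,\qquad \sigma=\frac{\eta^2}{1-2\eta+c\eta},\qquad \hat\delta_2=\frac{c\eta\sigma}{1-2\eta}.$$

With $\beta_2=\frac12-\eta-\sigma\in[\frac18,\frac12]$ and $\omega^2=\Delta/4$, direct computation gives

$$F(y_2)=-(\sigma^2+c\eta\sigma)e_2=-(\beta_2^2-\omega^2)e_2 .$$

Define $\beta_n,\sigma_n$ for $n\ge2$ by (8), starting from this $\beta_2$, and put $\mu_n=2\beta_n$. On vectors without $e_{-1},e_0,e_1$ components, the $\psi$-terms of $[x,y]$ vanish. Steps along such vectors also leave the $\psi$-term of $F$ unchanged. The computation in the proof of Theorem 3 therefore applies from $n=2$ on, with the last term of (21) deleted. In particular, (22) holds with $f_n=0$. Moreover $u_n\le4^n\Delta$ and $\theta_2\ge\vartheta:=c/40$.

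Put $n_2=2+\lceil2/\vartheta\rceil$ and choose $\Delta=4^{-n_2}\vartheta/8$. For $n\le n_2$ and $\vartheta\le\theta_n<1$, (22) gives

$$\theta_{n+1}\ge(1-\theta_n/4)\,\theta_n(1+2\theta_n)\ge\theta_n(1+\theta_n).$$

Thus $1/\theta_{n+1}\le1/\theta_n-1/2$, and so $\theta_n\ge1$ for some $n\le n_2$. Choosing the $\lambda_n$ as in Theorem 3 makes $L_n$ singular at the first such index, a contradiction.

Our $\Delta$ is at least $\exp(-C_2/q)$ for a suitable absolute $C_2$. The same example serves for every larger bound $\eta$. □

**REMARK 4.** Consider all Banach space problems satisfying (5), (14) and (15), with $p_0=p$, $k=\infty$ and $\overline U(x_0,(1-\varepsilon)/(2p))\subset D$. Let $\Delta^*$ be the infimum of the values of $\Delta$ for which (2) is well defined and convergent on this whole class. If $0<\kappa\le\min\{\kappa_0,\kappa_1\}$, and $a>0$ or $\varepsilon=0$, then Theorems 1–3 give

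$$c_1\,\kappa^{\ln2}\,4^{-1/\kappa}\le\Delta^*\le C_1\,\kappa^{\ln2}\,4^{-1/\kappa}.$$

For the smaller class defined by (3) and (4), with $\varepsilon=0$, $a=1/p$ and $q/p^2$ small, Theorems 1, 2 and 4 determine the gap only up to the constant in the exponent. Under (3) alone, with $\varepsilon=0$, they place the best bound on $p\eta$ in $[1/5,1/4)$. We have not determined its exact value.

## REFERENCES

[1] Allgower, E. L., Böhmer, K., Potra, F. A. and Rheinboldt, W. C., *A mesh-independence principle for operator equations and their discretizations*, SIAM J. Numer. Anal., **23**, pp. 160–169, 1986.

[2] Argyros, I. K., *A convergence analysis of an iterative algorithm of order 1.839… under weak assumptions*, Rev. Anal. Numér. Théor. Approx., **32**, no. 2, pp. 123–134, 2003.

[3] Argyros, I. K., *On the Newton–Kantorovich hypothesis for solving equations*, J. Comput. Appl. Math., **169**, pp. 315–332, 2004.

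[4] Argyros, I. K. and Khattri, S. K., *On an iterative algorithm of Ulm-type for solving equations*, Rev. Anal. Numér. Théor. Approx., **42**, no. 2, pp. 103–114, 2013.

[5] Argyros, I. K., Shakhno, S., Shunkin, Yu. and Yarmola, H., *Extended convergence analysis of Newton–Potra solver for equations*, J. Numer. Anal. Approx. Theory, **49**, no. 2, pp. 100–112, 2020.

[6] Argyros, I. K. et al., *Extended convergence analysis of the Newton–Potra method under weak conditions*, Applicationes Mathematicae, **48**, no. 1, pp. 101–110, 2021.

[7] Kantorovich, L. V. and Akilov, G. P., *Functional Analysis in Normed Spaces*, Pergamon Press, Oxford, 1964.

[8] Lancaster, P., *Error analysis for the Newton–Raphson method*, Numer. Math., **9**, pp. 55–68, 1966.

[9] Milnor, J., *Dynamics in One Complex Variable*, 3rd ed., Princeton University Press, Princeton, 2006.

[10] Potra, F. A., *On an iterative algorithm of order 1.839… for solving nonlinear operator equations*, Numer. Funct. Anal. Optimiz., **7**, no. 1, pp. 75–106, 1984–85.
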